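\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bi}{\mathbf{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{Testing the time-varying $\beta$-model:\\ an exact detection boundary for sparse dynamic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when persistent structure in a dynamic directed network can be told apart from time-varying node activity. The null hypothesis is the time-varying $\beta$-model, with unknown parameters that need not be smooth. Suppose that edges are independent, each snapshot has $m$ expected edges, and each of the $n$ nodes has at most $\Delta$ expected edges over the whole period. Suppose also that $\Delta$ and $1/m$ are at most $n^{o(1)}$ and that no edge probability exceeds a constant multiple of the average. We measure lack of fit by the spectral norm of $B$, the symmetrized sum of the population modularity matrices of the snapshots. The detection boundary is
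\[
\|B\|^2=\Delta\Big(1+\frac1{2m}\Big).
\]
Above it, a polynomial-time test is uniformly consistent. Below it, no test is, provided that $\Delta$ and the constant multiple are not too small. The boundary is the Kesten--Stigum threshold times an exact penalty for unknown activity. For bounded fixed pair effects and bounded H\"older activity of order $s\le 1$, we also find the minimax separation rate for every $n\ge4$, in sparse and dense networks, once the number of snapshots exceeds a constant.

\vskip 5pt\noindent
\textbf{Key words}: $\beta$-model; Dynamic networks; Goodness of fit; Kesten--Stigum threshold; Minimax testing
\end{abstract}

\section{Introduction}

The $\beta$-model explains a network by its degrees alone, which makes it a standard baseline for network data \citep{cds,ylz}. \citet{du} introduced a dynamic version, in which the sender and receiver effects of each node change with time. They estimated these effects by kernel smoothing and used the fitted curves to group the members of an email network. Their model says who is active and when, and it allows no preference for particular partners. A basic question is therefore whether activity explains the data. If a group of people write mostly to each other, do they form a community, or are they merely busy at the same times?

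Adding up the snapshots does not answer this question. Give node $i$ a label $\sigma_i=\pm1$, and let the odds of an edge from $i$ to $j$ at time $t\in[0,1]$ be
\[
\rho\,(1+\gamma\sigma_i\cos2\pi t)(1+\gamma\sigma_j\cos 2\pi t).
\]
This is a smooth time-varying $\beta$-model, yet its average odds $\rho(1+\gamma^2\sigma_i\sigma_j/2)$ have two communities. Reversing the sign in the second factor gives the opposite effect, which can cancel real communities. Fitting the model first is also problematic. With $N$ snapshots it has $(2n-1)N$ parameters, which in a sparse network is far more than the number of edges.

For a static block model with two equal communities, average degree $\Delta$ and contrast $\delta$, detection has its threshold at the Kesten--Stigum bound $\delta^2\Delta=1$ \citep{decelle,mns,banerjee}. Related thresholds have been obtained for static degree corrections \citep{glm17,glm18} and predicted for changing memberships \citep{ghasemian}. The closest test to ours is the signed-polygon test of \citet{jkl}. It handles unknown static degree parameters and is optimal in rate. \citet{feng} use cycle counts for estimation in the sparse static $\beta$-model, and \citet{ala} study clustering with layer-specific degree parameters. \citet{mpw} showed that a monotone adversary can move the Kesten--Stigum threshold, without finding its new position. To our knowledge, no detection boundary is known when the degree parameters are unknown and vary in time.

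We make three contributions. First, we construct a polynomial-time test for sparse networks that needs no smoothness in time. It counts cycles in which two consecutive nodes are either joined by an edge or simply active in the same snapshot. Under the sparsity and heterogeneity bounds of Section~\ref{sec:theory}, it is consistent against every independent-edge alternative above the boundary in the abstract. For two communities this boundary reads
\[
\delta^2\Delta=1+\frac1{2m}.
\]
The expected edge counts of the snapshots must either all equal $m$, or be polynomially large in $n$, in which case they may be unequal and unknown. Second, we prove that the factor $1+1/(2m)$ cannot be improved when the degree and heterogeneity bounds exceed explicit values. Thus $(2n-1)N$ unknown parameters cost nothing asymptotically if $m\to\infty$, and cost an explicit factor otherwise. Third, for bounded parameters and fixed pair effects, we determine up to constants how much of the penalty is removed by smoothness. This result allows fixed $n$ and dense snapshots.

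After the notation below, Section~\ref{sec:method} gives the hypotheses, the tests and the theorems. Section~\ref{sec:discussion} discusses limitations and open questions. The paper is theoretical, and all proofs are in the Appendix.

\subsection{Notation}

Write $[n]=\{1,\dots,n\}$, $e_i$ for a coordinate vector and $\mathbf 1$ for the vector of ones. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We write $X\succeq Y$ if $X-Y$ is positive semidefinite. The letters $c,C$ denote positive constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. The \emph{risk} of a test is its largest type I error plus its largest type II error over the classes under consideration.

\section{Our method}\label{sec:method}

\subsection{Data structure and hypotheses}

We observe directed networks on $[n]$ at times $T_1<\dots<T_N$. The indicator $A_{ij\ell}$ of an edge from $i$ to $j$ at time $T_\ell$ is Bernoulli with mean $p_{ij\ell}$. All indicators are independent, and $p_{ii\ell}=0$. We call $(i,j,\ell)$ a \emph{timed edge}. The null hypothesis is the model of \citet{du},
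\begin{equation}\label{eq:null}
H_0:\qquad \frac{p_{ij\ell}}{1-p_{ij\ell}}=e^{\alpha_i(T_\ell)+\beta_j(T_\ell)}\qquad(i\neq j,\ \ell\in[N]).
\end{equation}
We allow the value $-\infty$ for an inactive node.

Let $P_\ell=(p_{ij\ell})_{i,j}$. The expected out-degrees, in-degrees and edge count of snapshot $\ell$ are $\lambda_\ell=P_\ell\mathbf 1$, $\mu_\ell=P_\ell^\top\mathbf 1$ and $m_\ell=\mathbf 1^\top P_\ell\mathbf 1$. Define
\[
\Omega=\sum_\ell(P_\ell+P_\ell^\top),\quad
\Omega_{\rm mix}=\sum_\ell\frac{\lambda_\ell\mu_\ell^\top+\mu_\ell\lambda_\ell^\top}{m_\ell},\quad
\Omega_{\rm par}=\sum_\ell\frac{\lambda_\ell\lambda_\ell^\top+\mu_\ell\mu_\ell^\top}{m_\ell},
\]
and
\[
B=\Omega-\Omega_{\rm mix}.
\]
This is the symmetrized sum of the directed modularity matrices $P_\ell-\lambda_\ell\mu_\ell^\top/m_\ell$ \citep{leicht,mucha}. Its $(i,j)$ entry is the expected traffic between $i$ and $j$ minus the traffic that their activity accounts for. In the sparse regime below, $\|B\|\to0$ under $H_0$. For two equal communities with $p_{ij\ell}\propto1+\delta\sigma_i\sigma_j$ and total degree $\Delta$, we have $\|B\|\approx\delta\Delta$.

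Given $m,\Delta$ and $K$, let $\cP$ be the set of all arrays $(p_{ij\ell})$ such that
\begin{equation}\label{eq:class}
m_\ell\ge m,\qquad \sum_\ell(\lambda_{i\ell}+\mu_{i\ell})\le\Delta,\qquad p_{ij\ell}\le \frac{Km}{n^2}\qquad\text{for all } i,j,\ell.
\end{equation}
Let $\cP^{=}\subset\cP$ be the subset on which every $m_\ell$ equals $m$. Within either class we test $H_0$ against
\[
H_1(\vartheta):\qquad\|B\|\ge\vartheta .
\]
The alternative has no block or rank structure, and activity may depend on the pair structure in any way that \eqref{eq:class} permits. Throughout,
\[
\kappa=1+\frac1{2m},\qquad \bar\Delta=\frac{2Nm}{n}.
\]
On $\cP^=$, $\bar\Delta$ is the average expected degree.

\subsection{The test statistic}

Fix an even integer $k\ge4$. A \emph{ring} $H$ is a sequence of \emph{core nodes} $i_1,\dots,i_k$, together with a link between $i_a$ and $i_{a+1}$ for each $a\in[k]$, where $i_{k+1}=i_1$. There are two sorts of link.
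\begin{itemize}
\item A \emph{direct} link is one timed edge between $i_a$ and $i_{a+1}$, in either direction.
\item An \emph{indirect} link is a pair of timed edges in the same snapshot. One joins $i_a$ to an \emph{outer node}, and the other joins $i_{a+1}$ to another outer node. The link is \emph{mixed} if exactly one of $i_a,i_{a+1}$ is the sender of its edge, and \emph{parallel} otherwise.
\end{itemize}
All core and outer nodes of a ring are distinct. Given positive numbers $\tilde m_\ell$, a link in snapshot $\ell$ receives the following weight.
\begin{center}
\begin{tabular}{lccc}
\hline
Position & Direct & Mixed & Parallel\\\hline
$a=1,2$ & $1$ & $-1/\tilde m_\ell$ & $0$\\
$a=3,\dots,k$ & $1$ & $-1/(2\tilde m_\ell)$ & $\pm1/(2\tilde m_\ell)$\\\hline
\end{tabular}
\end{center}
Let $w_\pm(H)$ be the product of the link weights, with the same choice of sign in every position. Let $A_H$ be the indicator that all timed edges of $H$ are present. We set
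\begin{equation}\label{eq:test}
U_\pm=\sum_Hw_\pm(H)A_H,\qquad\text{and reject $H_0$ if }\ \max(U_+,U_-)>kK^2(\kappa\Delta)^{k/2}.
\end{equation}

Counting cycles of slowly growing length goes back to \citet{mns}. The new ingredient is the choice of links and weights, which we now explain for $\tilde m_\ell=m_\ell=m$. A link with weights $1,x/m,y/m$ estimates the matrix
\[
\Omega+x\Omega_{\rm mix}+y\Omega_{\rm par}=B+(1+x)\Omega_{\rm mix}+y\Omega_{\rm par},
\]
and contributes a factor of at most $\Delta\{1+(x^2+y^2)/m\}$ to the variance. Removing the effect of activity exactly requires $(x,y)=(-1,0)$, which costs $1+1/m$. We pay this price only in the first two positions, and that is enough to centre the statistic under $H_0$. In the other positions we ask only that activity never weaken the signal. For a positive eigenvalue of $B$ this holds when $y\ge|1+x|$, because the bias is then positive semidefinite. The point of this region closest to the origin is $(-1/2,1/2)$, and it costs $1+1/(2m)$. The statistic $U_-$ treats negative eigenvalues in the same way.

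\subsection{Theoretical properties of the test}\label{sec:theory}

In this subsection $n\to\infty$, and $N\ge1$, $m$, $\Delta$, $K$ and $k$ may depend on $n$.

\begin{condition}\label{c1}
We have $K\ge1$ and $\Delta\ge\max(1,\bar\Delta)$. The even integers $k\to\infty$ satisfy
\[
\log K=o(k),\qquad k\log(kK\kappa\Delta)=o(\log n).
\]
\end{condition}

\begin{condition}\label{c2}
We have $\Delta\ge 2Nm/(n-1)$, $K\ge3(\Delta/\bar\Delta)^2$ and $\Delta\ge(\sqrt\kappa+\sqrt{\kappa-1})^4/\kappa$.
\end{condition}

\begin{remark}
A sequence $k$ as in Condition~\ref{c1} exists if $K$ is bounded and $\kappa\Delta=n^{o(1)}$. It also exists if $\log(K\kappa\Delta)=o(\sqrt{\log n})$, in which case one can take $k=2\lceil\sqrt{\log n}\rceil$. Bounded total degrees are allowed, and so is $m\to0$. Condition~\ref{c2} is needed only for the lower bound, where it ensures that the least favourable networks belong to $\cP^=$. Its last lower bound on $\Delta$ is at most $16\kappa$ and tends to $1$ as $m\to\infty$.
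\end{remark}

\begin{theorem}\label{t1}
Suppose Condition~\ref{c1} holds and $\vartheta^2\ge(1+\varepsilon)\kappa\Delta$ for a fixed $\varepsilon>0$. The risk of the test \eqref{eq:test} tends to zero
\begin{enumerate}
\item[(a)] over $\cP^=$, with $\tilde m_\ell=m$;
\item[(b)] over $\cP$, with $\tilde m_\ell=\max(1,\sum_{i,j}A_{ij\ell})$, if $m\ge n^{c}$ for a fixed $c>0$.
\end{enumerate}
In both cases a randomized version of the test has the same property and runs in time polynomial in $n$.
\end{theorem}

The next theorem shows that no test does better, whatever its running time.

\begin{theorem}\label{t2}
Suppose Conditions~\ref{c1} and \ref{c2} hold and $\vartheta^2\le(1-\varepsilon)\kappa\Delta$ for a fixed $\varepsilon\in(0,1)$. There is $c(\varepsilon)>0$ such that, for all large $n$, every test has risk at least $c(\varepsilon)$ over $\cP^=$, and hence over $\cP$.
\end{theorem}

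The alternatives used for Theorem~\ref{t2} have two fixed communities. In each snapshot one community, chosen by a coin flip, sends more and receives less. This hides part of the community structure in the summed network, but it makes nodes of the same community tend to send at the same times. The best balance between these two effects gives the factor $\kappa$. In particular, for fixed $m$ there is a range $1<\delta^2\Delta<1+1/(2m)$ in which communities are detectable under constant activity and can be hidden by changing activity.

\begin{remark}
\citet{du} point out that a short time unit produces very sparse snapshots. For testing, the theorems quantify the cost. If the data contain $M=Nm$ expected edges, then $\kappa=1+N/(2M)$. With ten expected edges per snapshot, the threshold for $\|B\|^2$ rises by five percent, although almost every node is isolated in any given snapshot.
\end{remark}

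\begin{remark}
The proof of Theorem~\ref{t1} uses the degree bound in \eqref{eq:class} only through $\|V\|\le\kappa\Delta$, where
\begin{equation}\label{eq:V}
V=\Omega+\sum_\ell\frac{(\lambda_\ell+\mu_\ell)(\lambda_\ell+\mu_\ell)^\top}{4m_\ell^2}.
\end{equation}
The theorem therefore holds under this weaker bound. When $K$ is bounded and $m\to\infty$, this replaces the largest expected degree by $\|\Omega\|$, as in the static degree-corrected threshold of \citet{glm17,glm18}.
\end{remark}

\subsection{Smooth parameters and general densities}\label{sec:smooth}

The estimation theory of \citet{du} assumes smooth parameters and allows $n$ to stay fixed. We now give the testing rate in such a setting. Consider
\begin{equation}\label{eq:pair}
\logit p_{ij\ell}=\log\rho+\alpha_{i\ell}+\beta_{j\ell}+\Gamma_{ij},\qquad
d(\Gamma)^2=\min_{x,y\in\mathbb R^n}\frac1{n^2}\sum_{i\ne j}(\Gamma_{ij}-x_i-y_j)^2,
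\end{equation}
where $\Gamma$ is an arbitrary matrix of pair effects. In this subsection and its proofs we put $m=n^2\rho$ and $\Delta=Nn\rho$. These agree with the earlier quantities up to constants.

\begin{condition}\label{c3}
We have $n\ge4$, $0<\rho\le1$ and $\Delta\ge1$. All $|\alpha_{i\ell}|,|\beta_{j\ell}|,|\Gamma_{ij}|$ are at most a constant $b_0>0$. For given $s\in(0,1]$ and $\tau>0$,
\[
\max\big(|\alpha_{i\ell}-\alpha_{i\ell'}|,\ |\beta_{i\ell}-\beta_{i\ell'}|\big)\le(|\ell-\ell'|/\tau)^s\qquad\text{for all }i,\ell,\ell'.
\]
\end{condition}

Here $\tau$ is the time scale of the activity, measured in snapshots. For small $\tau$ the last requirement is void. Define
\[
d_*^2=\frac1\Delta+\min\Big\{\frac1{\Delta m},\ (\Delta m\tau)^{-4s/(4s+1)}\Big\}.
\]

Our test combines comparisons on four nodes, as in \citet{graham}, with a cross-product statistic, as in \citet{chenqin}. Form $J=\lfloor N/w\rfloor$ disjoint windows of $w$ consecutive snapshots. Independently for each window, draw $\lfloor n/b\rfloor$ disjoint blocks of $b$ nodes uniformly at random, where $2\le b\le n/2$. A \emph{cell} consists of all timed edges of the window that run from one block to a different block. If exactly two timed edges of a cell are present, say $i\to j$ and $i'\to j'$, the residual of the cell is $(e_i-e_{i'})(e_j-e_{j'})^\top$. Otherwise it is zero. Let $R_t$ be the sum of the residuals in window $t$, and put
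\[
T=\sum_{t\ne t'}\langle R_t,R_{t'}\rangle .
\]

\begin{theorem}\label{t3}
Fix $\eta\in(0,1)$. There are constants $c,C,N_0$, depending only on $\eta,b_0,s$, such that the following holds when $N\ge N_0$. Consider testing $\Gamma=0$ against $d(\Gamma)\ge d_0$ in model \eqref{eq:pair} under Condition~\ref{c3}.
\begin{enumerate}
\item[(a)] If $d_0\ge Cd_*$, a test that rejects for large $T$, with $w$ and $b$ given by \eqref{eq:wb} below, has risk at most $\eta$.
\item[(b)] If $d_0\le c\min(d_*,1)$, every test has risk at least $1-\eta$.
\end{enumerate}
\end{theorem}

\begin{remark}
Without smoothness, $d_*^2\asymp\kappa/\Delta$, in agreement with Theorems~\ref{t1} and \ref{t2}. For equally spaced times in $[0,1]$ and a fixed H\"older constant we have $\tau\asymp N$, so $\Delta m\tau\asymp n\Delta^2$. Then $d_*^2\asymp1/\Delta$ for every $s\ge1/4$, however sparse the snapshots are. For $s<1/4$ the second term of $d_*^2$ can dominate. The exponent $4s/(4s+1)$ and the change at $s=1/4$ are familiar from the semiparametric bounds of \citet{robins}. Our problem also resembles testing whether sender and receiver are independent given time. Such tests were studied, with total variation separation, by \citet{cdks} and \citet{nbw}.
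\end{remark}

When $w=1$, the statistic can be calibrated without any assumption on the null parameters.

\begin{proposition}\label{p1}
Let $n\ge4$ and $w=1$, and reject when $T^2>(2/\eta)\sum_{t\ne t'}\langle R_t,R_{t'}\rangle^2$. This test has level at most $\eta$ under every model \eqref{eq:null}. With $b$ as in \eqref{eq:wb}, it has power at least $1-\eta$ if Condition~\ref{c3} holds without its smoothness requirement, $N\ge N_0$ and $d(\Gamma)^2\ge C\kappa/\Delta$. Here $C$ and $N_0$ depend only on $\eta$ and $b_0$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

We have found how strong persistent structure must be, in a sparse dynamic network, before it can be distinguished from changing node activity. Several questions remain.

The first concerns the range of the exact constant. Our proof needs degrees of order $n^{o(1)}$. For larger degrees we have only the rate in Theorem~\ref{t3}, for fixed pair effects. We also do not know the boundary when the $m_\ell$ are small, unequal and unknown, or when $\Delta$ is below the last bound in Condition~\ref{c2}. The threshold in \eqref{eq:test} uses $m$, $\Delta$ and $K$. It would be useful to combine the exact constant with a calibration like that of Proposition~\ref{p1}.

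The second concerns the alternatives. The matrix $B$ records structure that persists over time. It can vanish when pair effects change sign, and it is weakened when memberships change. Such alternatives call for statistics that are local in time. Dependence between edges, such as that caused by replies to emails, is also outside our analysis.

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem[Agterberg et~al.(2022)]{ala}
Agterberg, J., Lubberts, Z., and Arroyo, J. (2022). Joint spectral clustering in multilayer degree-corrected stochastic blockmodels. arXiv:2212.05053.

\bibitem[Alon et~al.(1995)]{ayz}
Alon, N., Yuster, R., and Zwick, U. (1995). Color-coding. {\em Journal of the ACM}, 42:844--856.

\bibitem[Banerjee(2018)]{banerjee}
Banerjee, D. (2018). Contiguity and non-reconstruction results for planted partition models: the dense case. {\em Electronic Journal of Probability}, 23.

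\bibitem[Canonne et~al.(2018)]{cdks}
Canonne, C.~L., Diakonikolas, I., Kane, D.~M., and Stewart, A. (2018). Testing conditional independence of discrete distributions. In {\em Proceedings of STOC}.

\bibitem[Chatterjee et~al.(2011)]{cds}
Chatterjee, S., Diaconis, P., and Sly, A. (2011). Random graphs with a given degree sequence. {\em The Annals of Applied Probability}, 21:1400--1435.

\bibitem[Chen and Qin(2010)]{chenqin}
Chen, S.~X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. {\em The Annals of Statistics}, 38:808--835.

\bibitem[Decelle et~al.(2011)]{decelle}
Decelle, A., Krzakala, F., Moore, C., and Zdeborov\'a, L. (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. {\em Physical Review E}, 84:066106.

\bibitem[Du et~al.(2023)]{du}
Du, Y., Qu, L., Yan, T., and Zhang, Y. (2023). Time-varying $\beta$-model for dynamic directed networks. arXiv:2304.02421.

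\bibitem[Feng et~al.(2026)]{feng}
Feng, Q., Jin, J., Tian, Y., and Yan, T. (2026). Subgraph counting estimation for the $\beta$-model in sparse networks. arXiv:2607.05273.

\bibitem[Ghasemian et~al.(2016)]{ghasemian}
Ghasemian, A., Zhang, P., Clauset, A., Moore, C., and Peel, L. (2016). Detectability thresholds and optimal algorithms for community structure in dynamic networks. {\em Physical Review X}, 6:031005.

\bibitem[Graham(2017)]{graham}
Graham, B.~S. (2017). An econometric model of network formation with degree heterogeneity. {\em Econometrica}, 85:1033--1063.

\bibitem[Gulikers et~al.(2017)]{glm17}
Gulikers, L., Lelarge, M., and Massouli\'e, L. (2017). Non-backtracking spectrum of degree-corrected stochastic block models. In {\em Proceedings of ITCS}.

\bibitem[Gulikers et~al.(2018)]{glm18}
Gulikers, L., Lelarge, M., and Massouli\'e, L. (2018). An impossibility result for reconstruction in the degree-corrected stochastic block model. {\em The Annals of Applied Probability}, 28:3002--3027.

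\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association}, 58:13--30.

\bibitem[Hopkins and Steurer(2017)]{hs}
Hopkins, S.~B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. In {\em Proceedings of FOCS}.

\bibitem[Jin et~al.(2021)]{jkl}
Jin, J., Ke, Z.~T., and Luo, S. (2021). Optimal adaptivity of signed-polygon statistics for network testing. {\em The Annals of Statistics}, 49:3408--3433.

\bibitem[Leicht and Newman(2008)]{leicht}
Leicht, E.~A. and Newman, M.~E.~J. (2008). Community structure in directed networks. {\em Physical Review Letters}, 100:118703.

\bibitem[Moitra et~al.(2016)]{mpw}
Moitra, A., Perry, W., and Wein, A.~S. (2016). How robust are reconstruction thresholds for community detection? In {\em Proceedings of STOC}.

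\bibitem[Mossel et~al.(2015)]{mns}
Mossel, E., Neeman, J., and Sly, A. (2015). Reconstruction and estimation in the planted partition model. {\em Probability Theory and Related Fields}, 162:431--461.

\bibitem[Mucha et~al.(2010)]{mucha}
Mucha, P.~J., Richardson, T., Macon, K., Porter, M.~A., and Onnela, J.-P. (2010). Community structure in time-dependent, multiscale, and multiplex networks. {\em Science}, 328:876--878.

\bibitem[Neykov et~al.(2021)]{nbw}
Neykov, M., Balakrishnan, S., and Wasserman, L. (2021). Minimax optimal conditional independence testing. {\em The Annals of Statistics}, 49:2151--2177.

\bibitem[Robins et~al.(2009)]{robins}
Robins, J., Tchetgen~Tchetgen, E., Li, L., and van~der Vaart, A. (2009). Semiparametric minimax rates. {\em Electronic Journal of Statistics}, 3:1305--1321.

\bibitem[Yan et~al.(2016)]{ylz}
Yan, T., Leng, C., and Zhu, J. (2016). Asymptotics in directed exponential random graph models with an increasing bi-degree sequence. {\em The Annals of Statistics}, 44:31--57.

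\end{thebibliography}

\section*{Appendix: Proofs of Theorems \ref{t1}--\ref{t3} and Proposition \ref{p1}}

For Theorem~\ref{t1}, put $\rho=Km/n^2$, so that $p_{ij\ell}\le\rho$. Condition~\ref{c1} gives
\begin{equation}\label{eq:basic}
nN\rho\le K\Delta/2,\qquad n^2\rho/m=K,\qquad N\le n\kappa\Delta,\qquad (kK\kappa\Delta)^{O(k)}=n^{o(1)}.
\end{equation}
Define
\begin{equation}\label{eq:M}
M_\pm=\Omega-\tfrac12\Omega_{\rm mix}\pm\tfrac12\Omega_{\rm par}
=B\pm\sum_\ell\frac{(\lambda_\ell\pm\mu_\ell)(\lambda_\ell\pm\mu_\ell)^\top}{2m_\ell},
\end{equation}
and let $\bar U=\sum_H|w_\pm(H)|A_H$, which is the same for both signs.

\begin{lemma}\label{l1}
Suppose Condition~\ref{c1} holds and $\tilde m_\ell=m_\ell$. Uniformly over $\cP$, we have $\E\bar U\le n^{o(1)}$,
\[
\big|\E U_\pm-\tr(B^2M_\pm^{k-2})\big|\le n^{-1+o(1)},\qquad
\Var U_\pm\le32kK^4(\kappa\Delta)^k+n^{-1+o(1)}.
\]
\end{lemma}

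\begin{proof}
\emph{Step 1: the mean.} Counting edge directions, there are two kinds of direct link and four kinds of indirect link. Fix the kind of each link, and suppose that $r$ links are indirect. The ring then has $k+2r$ nodes, $k+r$ timed edges and $k$ snapshot indices, and its absolute weight is at most $m^{-r}$. Such rings contribute at most
\begin{equation}\label{eq:one}
n^{k+2r}N^k\rho^{k+r}m^{-r}=(nN\rho)^kK^r\le(K^2\Delta)^k
\end{equation}
to $\E\bar U$. There are $6^k$ choices of kinds, so $\E\bar U\le n^{o(1)}$.

Next, $\E U_\pm$ is the sum of $w_\pm(H)\prod_{e\in H}p_e$ over rings. If all nodes range freely over $[n]$, this sum factorizes over the links and equals $\tr(B^2M_\pm^{k-2})$. At most a fraction $9k^2/n$ of the node assignments have a repeated node. By \eqref{eq:one}, they contribute at most $6^k(K^2\Delta)^k9k^2/n=n^{-1+o(1)}$.

\emph{Step 2: overlapping rings.} The covariance of $A_H$ and $A_{H'}$ is zero unless the rings share a timed edge, and it always lies between $0$ and $\prod_{e\in H\cup H'}p_e$. The \emph{pattern} of an overlapping pair records the kinds of all links, which nodes of $H$ coincide with which nodes of $H'$, and which timed edges are shared. There are $k^{O(k)}$ patterns.

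Fix a pattern with $r$ and $r'$ indirect links, $v$ shared nodes and $e\ge1$ shared timed edges. Form a bipartite multigraph $\mathcal G$ on the $2k$ links, in which each shared timed edge joins the link of $H$ and the link of $H'$ that contain it. This multigraph has $e$ edges and maximum degree at most two. If it has $z$ cycles, counting a double edge as a cycle, then it has $2k-e+z$ components. Links in one component lie in the same snapshot. The pattern therefore contributes at most
\begin{align}
n^{2k+2r+2r'-v}N^{2k-e+z}\rho^{2k+r+r'-e}m^{-r-r'}
&=(nN\rho)^{2k-e}K^{r+r'}n^{e-v}N^z\notag\\
&\le(K\kappa\Delta)^{4k}\,n^{z-(v-e)}\label{eq:pattern}
\end{align}
to the variance. Here we used \eqref{eq:basic}, $e\le 2k$ and $z\le k$.

We claim that $v-e\ge z$, with equality only if $H'$ is a rotation or reflection of $H$. Let $F$ be the undirected graph of shared nodes and shared timed edges. In $H$, core nodes have degree two and outer nodes have degree one. Let $f$ be the number of indirect links of $H$ with both edges shared. Each such link supplies two nodes of degree one in $F$. The cycles of $\mathcal G$ are disjoint, and each contains at least one such link. Hence
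\[
2(v-e)=\sum_{u\in F}\{2-\deg_F(u)\}\ge2f\ge2z .
\]

Suppose equality holds. Then every node of $F$, apart from the outer nodes of those $f$ links, has degree two in $F$. So a shared core node of $H$ has both its edges shared, and a link of $H$ with a shared edge is entirely shared. Since $e\ge1$, some core node is shared, and going round the ring shows that all of $H$ is shared. By symmetry, so is all of $H'$. The rings thus have the same timed edges, and hence the same core nodes and direct links. Since $f=z$, each indirect link of $H$ lies on a cycle of $\mathcal G$ that contains no other link of $H$. That cycle is a double edge, so the link is also a link of $H'$. This proves the claim.

By \eqref{eq:pattern} and \eqref{eq:basic}, the patterns with $v-e>z$ contribute at most $n^{-1+o(1)}$ in total.

\emph{Step 3: the main term.} A ring has $2k$ rotations and reflections. Using $2|ww'|\le w^2+w'^2$, the remaining pairs contribute at most
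\[
2k\sum_Hw_\pm(H)^2\prod_{e\in H}p_e\le32k\tr(V^k),
\]
with $V$ as in \eqref{eq:V}. Indeed, once we drop the distinctness of the nodes, squared weights times probabilities sum to $V_{ij}$ for a link from $i$ to $j$ in a position $a\ge3$, and to at most $4V_{ij}$ in positions $1$ and $2$.

The matrix $V$ is symmetric and nonnegative. Its $i$th row sum is
\[
\sum_\ell(\lambda_{i\ell}+\mu_{i\ell})\Big(1+\frac1{2m_\ell}\Big)\le\kappa\Delta,
\]
so $\|V\|\le\kappa\Delta$. Its entries are at most $N\rho(2+K/m)\le K^2\kappa\Delta/n$. Thus $\tr(V^k)\le\|V\|_F^2\|V\|^{k-2}\le K^4(\kappa\Delta)^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
First take $\tilde m_\ell=m_\ell$, and let $t_n=kK^2(\kappa\Delta)^{k/2}\ge k$. By Lemma~\ref{l1} and Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\Pp(|U_\pm-\E U_\pm|>t_n/2)=O(1/k)
\end{equation}
uniformly over $\cP$. It remains to bound the means.

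Under $H_0$, write
\[
m_\ell p_{ij\ell}-\lambda_{i\ell}\mu_{j\ell}=\sum_{u,v}(p_{ij\ell}p_{uv\ell}-p_{iv\ell}p_{uj\ell}).
\]
Let $i\ne j$. If $u\ne v$, $v\ne i$ and $u\ne j$, the two corresponding products of odds are equal, so the summand is $O(\rho^3)$. There are at most $3n$ other summands, each at most $\rho^2$ in absolute value. By \eqref{eq:basic},
\[
|B_{ij}|\le CKN\rho(\rho+1/n)\le n^{-2+o(1)},\qquad |B_{ii}|\le 2KN\rho\le n^{-1+o(1)}.
\]
Hence $\|B\|_F^2\le n^{-1+o(1)}$. The rows of $\Omega$, $\Omega_{\rm mix}$ and $\Omega_{\rm par}$ each sum to the expected degrees, which are at most $2nN\rho$. So $\|M_\pm\|\le2K\Delta$, and
\[
|\E U_\pm|\le\|B\|_F^2\|M_\pm\|^{k-2}+n^{-1+o(1)}=o(1).
\]

Under $H_1(\vartheta)$, choose a unit vector $y$ and a sign such that $By=\pm\|B\|y$, and use this sign below. By \eqref{eq:M}, $\pm y^\top M_\pm y\ge\|B\|$. Since $k$ is even, $M_\pm^{k-2}\succeq0$. Also $B^2\succeq\|B\|^2yy^\top$. Jensen's inequality then gives
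\[
\tr(B^2M_\pm^{k-2})\ge\|B\|^2\,y^\top M_\pm^{k-2}y\ge\|B\|^2(y^\top M_\pm y)^{k-2}\ge\|B\|^k .
\]
Now $\|B\|^k/t_n\ge(1+\varepsilon)^{k/2}/(kK^2)\to\infty$, because $\log K=o(k)$. With \eqref{eq:cheb}, this shows that the risk tends to zero, and it proves (a). The conclusion is unchanged if $U_\pm$ is perturbed by a term that is uniformly $o_p(1)$.

For (b), Chernoff's bound and $N\le n^{1+o(1)}$ give $\max_\ell|\tilde m_\ell/m_\ell-1|\le n^{-c/3}$ with probability tending to one. On this event each ring weight changes by a factor $1+O(kn^{-c/3})$. So $U_\pm$ changes by at most $O(kn^{-c/3})\bar U=o_p(1)$.

For the running time we use colour coding \citep{ayz}, as \citet{hs} did for block models. Colour the nodes independently and uniformly with $3k$ colours. A ring with $v\le3k$ nodes has all its colours distinct with a known probability $\pi_v\ge(3k)!/(3k)^{3k}\ge e^{-3k}$. The sum of $w_\pm(H)A_H/\pi_v$ over such rings is, given the data, an unbiased estimate of $U_\pm$, and its absolute value is at most $e^{3k}\bar U$. It can be computed by adding one link at a time, keeping track of the first core node, the current core node and the set of colours used. This takes $2^{3k}$ times a polynomial in $n$ and $N$ operations, which is polynomial in $n$. The average over $n$ independent colourings differs from $U_\pm$ by $O_p(e^{3k}\bar U/\sqrt n)=o_p(1)$.
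\end{proof}

Both lower bounds use the second moment method. Let $\Pp_0$ give probability $p_0$ to each timed edge in some set. Let $\Pp_1$ be a mixture of laws with probabilities $p_0(1+f_{ij\ell})$ on that set, where $f$ is random. If $f'$ is an independent copy of $f$ and $q_0=p_0/(1-p_0)$, then
\begin{equation}\label{eq:chi}
1+\chi^2(\Pp_1\|\Pp_0)=\E\prod_{\ell,\,i\ne j}(1+q_0f_{ij\ell}f'_{ij\ell})\le\E\exp\Big(q_0\sum_{\ell,\,i\ne j}f_{ij\ell}f'_{ij\ell}\Big).
\end{equation}
The sum of the two errors of any test between $\Pp_0$ and $\Pp_1$ is at least $1/\{2(1+\chi^2)\}$, and also at least $1-\sqrt{\chi^2}/2$.

\begin{proof}[Proof of Theorem \ref{t2}]
\emph{Step 1: the construction.} Let $n_1$ be the smallest even integer with $n_1\ge2Nm/\Delta$. By Condition~\ref{c2}, $n\sqrt{3/K}\le n_1\le n$. Thus $n_1=n^{1-o(1)}$, and $\Delta_1=2Nm/n_1$ satisfies $(1-o(1))\Delta\le\Delta_1\le\Delta$. Only the first $n_1$ nodes will be active. Put $p_0=m/\{n_1(n_1-1)\}$, and let $\Pp_0$ give probability $p_0$ to every timed edge among them. This law satisfies $H_0$.

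Set
\[
\delta^2=(1-\varepsilon/2)\frac{\kappa}{\Delta},\qquad G=\frac\delta\kappa,\qquad a=\Big\{\frac{\delta(\kappa-1)}{\kappa}\Big\}^{1/2}.
\]
Since $2m=1/(\kappa-1)$,
\begin{equation}\label{eq:Ga}
G+a^2=\delta,\qquad G^2+2ma^4=\delta^2/\kappa .
\end{equation}
Draw $\sigma\in\{\pm1\}^{n_1}$ uniformly subject to $\sum_i\sigma_i=0$, and draw independent uniform signs $\xi_1,\dots,\xi_N$. For active $i\ne j$, let $p_{ij\ell}=p_0(1+f_{ij\ell})$, where
\[
f_{ij\ell}=a\xi_\ell(\sigma_i-\sigma_j)+G\Big(\sigma_i\sigma_j+\frac1{n_1-1}\Big).
\]

With $x=(\kappa\Delta)^{1/4}$, Condition~\ref{c2} says that $x\ge\sqrt\kappa+\sqrt{\kappa-1}$. Therefore
\[
2a+G<2\sqrt{\kappa-1}/x+1/x^2\le1 .
\]
It follows that $0<p_{ij\ell}\le3m/n_1^2\le Km/n^2$ for large $n$. Summing over rows and columns gives
\[
\lambda_{i\ell}=p_0(n_1-1+a\xi_\ell n_1\sigma_i),\qquad \mu_{i\ell}=p_0(n_1-1-a\xi_\ell n_1\sigma_i).
\]
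So $m_\ell=m$, and each active node has expected degree $\Delta_1$. These laws, and $\Pp_0$, belong to $\cP^=$. Moreover,
\[
\sigma^\top P_\ell\sigma=m\{G+O(1/n_1)\},\qquad
(\sigma^\top\lambda_\ell)(\sigma^\top\mu_\ell)/m=-m\{a^2+O(1/n_1)\}.
\]
Hence $\|B\|\ge\sigma^\top B\sigma/n_1=\Delta_1\{\delta+O(1/n_1)\}$. Since $\delta\ge n^{-o(1)}$, we get $\|B\|^2\ge(1-\varepsilon/2-o(1))\kappa\Delta\ge\vartheta^2$ for large $n$.

\emph{Step 2: the second moment.} Let $(\sigma',\xi')$ be an independent copy of $(\sigma,\xi)$, and put $r=\sigma^\top\sigma'/n_1$. The antisymmetric and symmetric parts of $f$ and $f'$ are orthogonal, so
\[
\sum_{i\ne j}f_{ij\ell}f'_{ij\ell}=2a^2n_1^2r\,\xi_\ell\xi'_\ell+G^2\Big(n_1^2r^2-n_1-\frac{n_1}{n_1-1}\Big).
\]
Put $m'=q_0n_1^2=(1+o(1))m$. Averaging over the signs in \eqref{eq:chi}, and using $\cosh u\le e^{u^2/2}$, we obtain
\[
1+\chi^2\le\E\big\{e^{m'G^2r^2}\cosh(2m'a^2r)\big\}^N\le\E\exp\big\{Nm'(G^2+2m'a^4)r^2\big\}.
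\]
Now use \eqref{eq:Ga} and $Nm\le n_1\Delta/2$. For large $n$,
\begin{equation}\label{eq:chi2}
1+\chi^2\le\E\exp\{(1-\varepsilon/4)\,n_1r^2/2\}.
\end{equation}

Let $\nu=n_1/2$. The number of nodes with $\sigma_i=\sigma_i'=1$ equals $h$ with probability $\binom\nu h^2/\binom{2\nu}\nu$, and then $n_1r=4(h-\nu/2)$. For $\nu/2\le h<\nu$,
\[
\binom\nu{h+1}\Big/\binom\nu h=\frac{1-u}{1+u}\le e^{-2u},\qquad u=\frac{2h+1-\nu}{\nu+1}.
\]
Multiplying these bounds, and using symmetry and Stirling's formula, gives
\[
\Pp(n_1r=j)\le Cn_1^{-1/2}\exp\Big\{-\frac{j^2}{2(n_1+2)}\Big\}\qquad(j\in\mathbb Z).
\]
So the right side of \eqref{eq:chi2} is at most $Cn_1^{-1/2}\sum_{j}e^{-\varepsilon j^2/(16n_1)}\le C/\sqrt\varepsilon$ for large $n$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(a)]
\emph{Step 1: tuning.} Let $N_0$ be an integer to be chosen, and put $w_0=\tau(\Delta m\tau)^{-1/(4s+1)}$. Take
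\begin{equation}\label{eq:wb}
\begin{aligned}
&w=1, && b=\max\{2,\lfloor\rho^{-1/2}/2\rfloor\} &&\text{if }m\ge1,\\
&w=\max\{1,\lfloor\min(1/m,\,w_0,\,N/N_0)\rfloor\},\quad && b=\lfloor n/2\rfloor &&\text{if }m<1.
\end{aligned}
\end{equation}
Then $J\ge N_0$ and $wb^2\rho\asymp\min(1,wm)$. Define
\[
\nu=(wb\rho)^2,\qquad \zeta=\frac1{J\nu n}\asymp\frac1{\Delta\min(1,wm)},\qquad\omega=\min\Big\{1,\Big(\frac{w-1}\tau\Big)^{2s}\Big\}.
\]
We have
\begin{equation}\label{eq:tune}
\zeta+\omega^2\le CN_0d_*^2 .
\end{equation}
This is clear if $m\ge1$. If $m<1$, then $\zeta\le C/(\Delta m)$, and also
\[
\zeta\le C\Big(\frac1\Delta+\frac1{\Delta mw_0}+\frac{N_0}{n\Delta^2}\Big),\qquad\text{where }\ \frac1{\Delta mw_0}=\Big(\frac{w_0}\tau\Big)^{4s}=(\Delta m\tau)^{-4s/(4s+1)}.
\]
Further, $\omega=0$ unless $2\le w\le w_0$, in which case $\omega^2\le1/(\Delta mw_0)\le1/(\Delta m)$. This proves \eqref{eq:tune}.

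\emph{Step 2: contrasts on four nodes.} For a tuple $\bi=(i,i',j,j')$ of distinct nodes, let $E_\bi=(e_i-e_{i'})(e_j-e_{j'})^\top$ and $\nabla_\bi F=\langle E_\bi,F\rangle$. Write $d=d(\Gamma)$. Let $\Gamma^\circ$ be the least squares residual in \eqref{eq:pair}, with zero diagonal. Its row and column sums vanish, $\|\Gamma^\circ\|_F=nd$, and $\nabla_\bi\Gamma=\nabla_\bi\Gamma^\circ$. The vanishing sums give
\[
\sum_\bi\Gamma^\circ_{ij}\Gamma^\circ_{ij'}=\sum_\bi\Gamma^\circ_{ij}\Gamma^\circ_{i'j}=-(n-3)\|\Gamma^\circ\|_F^2,\qquad
\sum_\bi\Gamma^\circ_{ij}\Gamma^\circ_{i'j'}=\|\Gamma^\circ\|_F^2+\langle\Gamma^\circ,\Gamma^{\circ\top}\rangle .
\]
Expanding the square, we get for $n\ge4$
\begin{equation}\label{eq:tetrad}
\sum_\bi(\nabla_\bi\Gamma)^2=4\{n(n-3)+1\}\|\Gamma^\circ\|_F^2+4\langle\Gamma^\circ,\Gamma^{\circ\top}\rangle\asymp n^4d^2 .
\end{equation}

\emph{Step 3: one window.} Fix a window $t$, and let $\Pi$ denote its blocks. Let $Q_{ij}$ be the sum over the window of the odds of an edge $i\to j$. Let $\bar a_i$ and $\bar b_j$ be the window averages of $e^{\alpha_{i\ell}}$ and $e^{\beta_{j\ell}}$. The empirical covariance of these two sequences is $O(\omega)$, and both are bounded above and below. Hence
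\[
Q_{ij}=\rho w\,\bar a_i\bar b_j\,e^{\Gamma_{ij}+\Xi_{ij}},\qquad|\Xi_{ij}|\le C\omega .
\]
Say that $\bi$ lies in a cell if $i,i'$ belong to its sending block and $j,j'$ to its receiving block. Given $\Pi$, that cell has residual $E_\bi$ with probability $\pi Q_{ij}Q_{i'j'}$, and residual $-E_\bi$ with probability $\pi Q_{ij'}Q_{i'j}$. Here $\pi$ is the probability that the cell is empty, and $\pi\asymp1$ because $wb^2\rho\le4$. The ratio of the two probabilities is $e^{\nabla_\bi(\Gamma+\Xi)}$, and the exponent is bounded. Therefore
\begin{equation}\label{eq:condmean}
\E(R_t\mid\Pi)=\sum_\bi h_\bi\,\nabla_\bi(\Gamma+\Xi)\,E_\bi,
\end{equation}
where $h_\bi\asymp(\rho w)^2$ if $\bi$ lies in a cell and $h_\bi=0$ otherwise. A tuple lies in a cell with probability of order $b^2/n^2$, so $\E h_\bi\asymp\nu/n^2$.

By \eqref{eq:tetrad}, \eqref{eq:condmean} and the Cauchy--Schwarz inequality,
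\begin{equation}\label{eq:signal}
\langle\E R_t,\Gamma^\circ\rangle\ge\nu n^2(cd^2-Cd\omega).
\end{equation}
Each entry of \eqref{eq:condmean} has at most $4b^2$ nonzero terms. With $z=\nu^2n^2(d+\omega)^2$, it follows that
\begin{equation}\label{eq:z}
\|\E R_t\|_F^2\le\E\|\E(R_t\mid\Pi)\|_F^2\le Cb^2\sum_\bi\E h_\bi^2\,\{\nabla_\bi(\Gamma+\Xi)\}^2\le Cz .
\end{equation}
Given $\Pi$, the cells are independent. So for every matrix $F$,
\begin{equation}\label{eq:cov}
\E\Var(\langle R_t,F\rangle\mid\Pi)\le C\frac\nu{n^2}\sum_\bi(\nabla_\bi F)^2\le C\nu\|F\|_F^2 .
\end{equation}
Regard $\Sigma_t=\Cov(R_t)$ as an operator on $\mathbb R^{n\times n}$. By \eqref{eq:z} and \eqref{eq:cov}, it is the sum of two positive semidefinite operators, one with norm at most $C\nu$ and one with trace at most $Cz$. Hence $\|\Sigma_t\|\le C(\nu+z)$ and $\|\Sigma_t\|_F^2\le C(\nu^2n^2+z^2)$.

\emph{Step 4: the statistic.} The $R_t$ are independent, so
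\begin{align*}
\E T&=\Big\|\sum_t\E R_t\Big\|_F^2-\sum_t\|\E R_t\|_F^2,\\
\Var T&=2\sum_{t\ne t'}\tr(\Sigma_t\Sigma_{t'})+4\sum_t\Var\Big\langle R_t,\sum_{t'\ne t}\E R_{t'}\Big\rangle
\le CJ^2(\nu^2n^2+z^2)+CJ^3z(\nu+z).
\end{align*}
For $\bar T=\zeta^2T$, these give
\[
|\E\bar T|\le C(d+\omega)^2,\qquad
\sqrt{\Var\bar T}\le C\big\{\zeta+(d+\omega)\sqrt\zeta+(d+\omega)^2/\sqrt J\big\}.
\]
If $d/\omega$ and $J$ are large enough, \eqref{eq:signal} and \eqref{eq:z} also give $\E\bar T\ge cd^2$. None of the constants in Steps 2--4 depends on $N_0$.

Choose $N_0$ so large that the last term in the standard deviation is a small fraction of $cd^2$ whenever $d\ge\omega$. Reject when $\bar T>C_1d_*^2$. By \eqref{eq:tune} and Chebyshev's inequality, the type I error is at most $\eta/2$ if $C_1$ is large. The type II error is then at most $\eta/2$ once $d/d_*$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(b)]
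Let $\Pp_0$ have $\alpha=\beta=\Gamma=0$, so that $p_0=\rho/(1+\rho)$ and $q_0=\rho$. Draw $\sigma$ uniformly among the sign vectors with $\lfloor n/2\rfloor$ positive entries. Let $\bar\sigma$ be its average entry, and let $r=\sigma^\top\sigma'/n$ for an independent copy $\sigma'$. By \eqref{eq:tetrad}, $d(\delta\sigma\sigma^\top)\asymp\delta$. The inequality of \citet{hoeffding} for sampling without replacement shows that $\sqrt n\,r$ is sub-Gaussian with an absolute constant. Hence
\begin{equation}\label{eq:subg}
\E e^{u(nr^2+1)}\to1\quad\text{as }u\downarrow0,\ \text{uniformly in }n.
\end{equation}
Put $\varphi(y)=\logit(p_0y)-\log\rho$. Then $\varphi(1)=0$ and $\varphi'\asymp1$ on $[1/2,3/2]$. It suffices to treat the two terms of $d_*^2$ separately.

\emph{The first term.} Take $f_{ij\ell}=G\sigma_i\sigma_j$ with $G=(c/\Delta)^{1/2}$. This is model \eqref{eq:pair} with a small constant $\alpha$, with $\beta=0$, and with $\Gamma=\delta\sigma\sigma^\top$, where $\delta=\{\varphi(1+G)-\varphi(1-G)\}/2\asymp G$. By \eqref{eq:chi}, $1+\chi^2\le\E\exp(\Delta G^2nr^2)$. By \eqref{eq:subg}, this is close to $1$ for small $c$.

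\emph{The second term.} We may assume $m\le1$, since otherwise the first term dominates. Then $p_0\le1/16$, and $-\varphi''\asymp1$ on $[1/2,3/2]$. For a small constant $c_1$ and a large constant $C_2$, set
\[
\gamma^4=c_1\min\Big\{1,\frac1{\Delta m},(\Delta m\tau)^{-4s/(4s+1)}\Big\},\qquad w=\lceil\tau(C_2\gamma)^{1/s}\rceil .
\]
With $C_2$ fixed, $\Delta mw\gamma^4$ is as small as we like when $c_1$ is small.

We need a slowly varying random sequence with the same law at every time. Let $\Phi_0,\Phi_1,\dots$ be independent and uniform on $[0,2\pi)$, and let $D_t=(\Phi_{t+1}-\Phi_t)\bmod2\pi$. For $\ell-1=tw+u$ with $0\le u<w$, put
\[
x_\ell=\gamma\cos(\Phi_t+uD_t/w).
\]
Since $D_t$ is independent of $\Phi_t$, each $x_\ell$ has the law of $\gamma\cos\Phi_0$. Also
\begin{equation}\label{eq:holder}
|x_\ell-x_{\ell'}|\le2\pi\gamma\min(1,|\ell-\ell'|/w)\le\frac{2\pi}{C_2}\Big(\frac{|\ell-\ell'|}{\tau}\Big)^s .
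\end{equation}

Define
\[
\Psi(G,x)=\tfrac14\{2\varphi(1+G)-\varphi(1-G+x)-\varphi(1-G-x)\}.
\]
Near the origin, $\partial_G\Psi\asymp1$, $|\partial_x\Psi|\le C$ and $\Psi(0,x)\asymp x^2$. So for $|x|\le\gamma$ and $0\le\delta\le C\gamma^2$, the equation $\Psi(G,x)=\delta$ has a solution $G(x,\delta)=O(\gamma^2)$ that is Lipschitz in both arguments. It equals $\delta-\Psi(0,x)$ times a factor between two positive constants. By the intermediate value theorem, there is $\delta\asymp\gamma^2$ with $\E G(\gamma\cos\Phi_0,\delta)=0$. Fix this $\delta$, write $G_\ell=G(x_\ell,\delta)$, and take
\[
f_{ij\ell}=\tfrac12x_\ell(\sigma_i-\sigma_j)+G_\ell\sigma_i\sigma_j .
\]
Checking the four values of $(\sigma_i,\sigma_j)$ shows that
\[
\varphi(1+f_{ij\ell})=\{\varphi(1+G_\ell)-\delta\}+g_\ell(\sigma_i-\sigma_j)+\delta\sigma_i\sigma_j,
\]
where $g_\ell=\{\varphi(1-G_\ell+x_\ell)-\varphi(1-G_\ell-x_\ell)\}/4$. This is model \eqref{eq:pair} with $\Gamma=\delta\sigma\sigma^\top$. The resulting $\alpha_{i\ell}$ and $\beta_{j\ell}$ are Lipschitz functions of $x_\ell$ and have size $O(\gamma)$. By \eqref{eq:holder}, Condition~\ref{c3} holds when $C_2$ is large and $c_1$ is small.

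For two independent copies,
\[
\rho\sum_{i\ne j}f_{ij\ell}f'_{ij\ell}=\tfrac12m\,x_\ell x'_\ell(r-\bar\sigma^2)+m\,G_\ell G'_\ell(r^2-1/n).
\]
Let $Z_t$ be the sum of this expression over the $w_t\le w$ snapshots with $\lfloor(\ell-1)/w\rfloor=t$. Condition on $\sigma$ and $\sigma'$. Then $\E Z_t=0$, because $\E x_\ell=\E G_\ell=0$, and $|Z_t|\le Cmw_t\gamma^2(|r|+1/n)$. The $Z_t$ with even $t$ are independent, and so are those with odd $t$. We apply the Cauchy--Schwarz inequality to these two groups, and then Hoeffding's lemma to each $Z_t$. Since $\sum_tw_t^2\le Nw$ and $mN=n\Delta$, \eqref{eq:chi} gives
\[
1+\chi^2\le\E\exp\{Cm^2Nw\gamma^4(r^2+n^{-2})\}\le\E\exp\{C\Delta mw\gamma^4(nr^2+1)\}.
\]
By \eqref{eq:subg}, this is close to $1$ for small $c_1$. Since $d(\Gamma)^2\asymp\gamma^4$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
When $w=1$, model \eqref{eq:null} gives $Q_{ij}Q_{i'j'}=Q_{ij'}Q_{i'j}$ in every cell. Given the blocks, the cell residuals are thus independent and symmetric about zero. Multiplying the $R_t$ by independent uniform signs therefore leaves their joint law unchanged. Averaged over these signs, $T^2$ equals $2\sum_{t\ne t'}\langle R_t,R_{t'}\rangle^2$, which does not depend on the signs. Markov's inequality gives the level.

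For the power, Steps 2--4 in the proof of Theorem~\ref{t3}(a) apply with $J=N$, $\omega=0$ and $\zeta\asymp\kappa/\Delta$. They show that $\zeta^2T\ge cd^2$ with probability at least $1-\eta/2$, once $N$ and $d^2/\zeta$ are large. By \eqref{eq:z} and \eqref{eq:cov}, the second moment operator of $R_t$ has squared Frobenius norm at most $C(\nu^2n^2+z^2)$. Hence
\[
\zeta^4\,\E\sum_{t\ne t'}\langle R_t,R_{t'}\rangle^2\le C(\zeta^2+d^4/N^2).
\]
This is an arbitrarily small multiple of $d^4$ when $N$ and $d^2/\zeta$ are large, and Markov's inequality completes the proof.
\end{proof}

\end{document}
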